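\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\wc}{\rightsquigarrow}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the pathwise argmin theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Minimizing a contrast process $\LL_n(\cdot,t)$ for each value of an index $t$ produces a random path. The pathwise argmin
theorem of Germain and Roueff transfers weak convergence from the contrasts to these paths, in the uniform metric. We prove it
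directly from the definition of weak convergence, by approximating a test function of the path with Lipschitz functions of the
contrast. The proof uses no finite-dimensional distributions, no tightness criterion and no earlier argmin theorem. It applies
to every metric parameter space and every index set, and the limit contrast need not be tight. Short proofs of the functional
central limit theorems for the lasso and for penalized M-estimators are included.
\end{abstract}

\maketitle

\section{Introduction}

Given a contrast process $M_n$ and a non-negative penalty $J_n$ on a parameter space $\Phi$, put
\begin{equation}\label{eq:pen}
\Lambda_n(\phi,t)=M_n(\phi)+t\,J_n(\phi),\qquad \phi\in\Phi,\ t\geq0,
\end{equation}
and let $\hb_n(t)$ minimize $\Lambda_n(\cdot,t)$. The map $t\mapsto\hb_n(t)$ is the \emph{regularization path}. For the lasso
\cite{Tib} and related least squares estimators, Knight and Fu \cite{KF} found the limit law of $\sqrt n(\hb_n(t)-\beta)$ at a
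fixed $t$, where $\beta$ is the true parameter. Germain and Roueff \cite{GR} obtained the limit law of the whole path, for a
large class of contrasts. Their central result is a \emph{pathwise argmin theorem}, \cite[Theorem~3]{GR}, which extends the
argmax theorems of \cite{KP} and \cite[Theorem~3.2.2]{VW} to families of minimization problems.

The proof in \cite{GR} has two parts. A finite index set is handled by reduction to \cite[Theorem~3.2.2]{VW}. For an infinite
index set and $\Phi=\R^p$, this gives the finite-dimensional distributions, and asymptotic tightness is then addressed by
constructing a semi-metric on the index set and proving stochastic equicontinuity of the minimizers. We know of no other proof
of the full statement in the literature. The closest result is that of Kato \cite{Kato}, which concerns argmin processes of
convex contrasts. Other extensions of the argmax theorem deal with multiple optimizers \cite{SS,Fer} or varying domains
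\cite{Cox}.

The purpose of this note is to replace both parts by one elementary argument. For a bounded continuous function $h$ of the
path, we write down Lipschitz functions $h_k$ of the contrast. They dominate $h$ at every near minimizer, up to a small error,
and at the limit contrast they converge to the value of $h$ at the minimizer. Taking expectations proves the theorem. The only
limit theorem used is bounded convergence.

The motivating application in \cite{GR} also has a short proof, and we state it first. Let $y_k=x_k^\top\beta+\varepsilon_k$,
where the $x_k\in\R^p$ are deterministic and the $\varepsilon_k$ are i.i.d., centered, with variance $\sigma^2$. The lasso path
corresponds to
\[
M_n(\phi)=\frac1n\sum_{k=1}^n(y_k-x_k^\top\phi)^2,\qquad J_n(\phi)=n^{-1/2}\|\phi\|_1 .
\]

\begin{assumption}\label{as:lasso}
The matrices $C_n=n^{-1}\sum_{k\leq n}x_kx_k^\top$ have a positive-definite limit $C$, and $\max_{k\leq n}\|x_k\|^2=o(n)$.
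\end{assumption}

For $z\in\R^p$ and $t\geq0$, let $S_t(z)$ be the minimizer of the strongly convex function
\begin{equation}\label{eq:S}
\phi\mapsto\phi^\top C\phi-2z^\top\phi+t\,J(\phi),\qquad
J(\phi)=\sum_{j:\,\beta_j\neq0}\sgn(\beta_j)\phi_j+\sum_{j:\,\beta_j=0}|\phi_j| .
\end{equation}
Write $S(z)$ for the path $t\mapsto S_t(z)$, and $\ell^\infty_o$ for the space of locally bounded maps $\R_+\to\R^p$ with the
topology of uniform convergence on compact sets.

\begin{theo}[{\cite[Theorem~2]{GR}}]\label{th:lasso}
Under Assumption~\ref{as:lasso}, $\sqrt n(\hb_n-\beta)\wc S(U)$ in $\ell^\infty_o$, where $U\sim\mathcal N(0,\sigma^2C)$.
\end{theo}

Section~\ref{sec:argmin} contains the pathwise argmin theorem and its complete proof, and can be read on its own.
Sections~\ref{sec:pen} and~\ref{sec:path} state the central limit theorems that follow from it. Section~\ref{sec:ex} gives two
examples and Section~\ref{sec:concl} concludes. The remaining proofs, including that of Theorem~\ref{th:lasso}, are in the
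appendix. All numbering and comments concerning \cite{GR} refer to the preprint revision of June 2009.

\section{The pathwise argmin theorem}\label{sec:argmin}

We write $E^*$, $P^*$ and $P_*$ for outer expectation, outer probability and inner probability. As in \cite{VW}, the weak
convergence $X_n\wc X$ in a metric space means that $X$ is Borel measurable and that $E^*h(X_n)\to Eh(X)$ for every bounded
continuous real function $h$. We allow $X_n$ to fall outside the space on a set whose outer probability tends to $0$. It is
replaced there by a fixed point, whose choice does not affect the definition. The space $\ell^\infty(A)$ of bounded real
functions on a set $A$ carries the sup norm, and $\inf\emptyset=\infty$.

Let $(\Phi,d)$ be any metric space and $T$ any non-empty set. Let $\D$ be the space of maps $T\to\Phi$ with bounded range, with
the metric
\[
d_T(u,v)=\sup_{t\in T}d(u(t),v(t)).
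\]
For compact $K\subset\Phi$, the maps $T\to K$ form a subset $K^T$ of $\D$.

\begin{theo}\label{th:main}
Let $\LL_n$ and $\LL$ be real-valued processes indexed by $\Phi\times T$, and let $\hu_n$ and $\hu$ be $\Phi$-valued processes
indexed by $T$. Suppose that:
\begin{enumerate}[\upshape(i)]
\item for every compact $K\subset\Phi$, $\LL_n\wc\LL$ in $\ell^\infty(K\times T)$;
\item for every compact $K\subset\Phi$ and every $\eta>0$, almost surely
\[
\gamma_K(\eta):=\inf\bigl\{\LL(\phi,t)-\LL(\hu(t),t)\,:\,t\in T,\ \phi\in K,\ d(\phi,\hu(t))\geq\eta\bigr\}>0;
\]
\item for every $\epsilon>0$, some compact $K$ satisfies $P_*(\hu\in K^T)\geq1-\epsilon$;
\item for every $\epsilon>0$, some compact $K$ satisfies $\liminf_n P_*(\hu_n\in K^T)\geq1-\epsilon$;
\item $\delta_n:=\sup_{t\in T}\bigl\{\LL_n(\hu_n(t),t)-\inf_{\phi\in\Phi}\LL_n(\phi,t)\bigr\}=o_{P^*}(1)$.
\end{enumerate}
Then $\hu$, modified on a null set, is a Borel map into $\D$, and $\hu_n\wc\hu$ in $\D$.
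\end{theo}

Theorem~3 of \cite{GR} is this statement with two further hypotheses. The first is that $\LL$ is tight in each
$\ell^\infty(K\times T)$. The second is that either $T$ is finite, so that $\D=\Phi^T$ with the product topology, or
$\Phi=\R^p$, so that $\D=\ell^\infty(T,\R^p)$.

\begin{proof}
Let $\epsilon\in\{1/2,1/3,\dots\}$, and let $K$ be the union of the compact sets given by (iii) and (iv). Using (ii) for
$\eta=1,1/2,\dots$, choose an event $\Omega_\epsilon$ of probability at least $1-\epsilon$ on which $\hu\in K^T$ and
$\gamma_K(\eta)>0$ for all $\eta>0$.

Let $h:\D\to[0,1]$ be continuous. For $f\in\ell^\infty(K\times T)$, $v\in K^T$ and $k\geq1$, define the \emph{excess} of $v$
and the \emph{envelope} of $h$ by
\[
e(f,v)=\sup_{t\in T,\ \phi\in K}\{f(v(t),t)-f(\phi,t)\},\qquad
h_k(f)=\sup_{v\in K^T}\{h(v)-k\,e(f,v)\}_+ .
\]
Each $e(\cdot,v)$ is non-negative and $2$-Lipschitz. Hence $h_k$ is $2k$-Lipschitz with values in $[0,1]$.

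\smallskip\noindent\textbf{Step 1: the limit.} On $\Omega_\epsilon$, each $\hu(t)$ minimizes $\LL(\cdot,t)$ over $K$, and
\begin{equation}\label{eq:sep}
e(\LL,\hu)=0,\qquad e(\LL,v)\geq\gamma_K(\eta)\quad\text{if }d_T(v,\hu)>\eta .
\end{equation}
For the inequality, take $t$ with $d(v(t),\hu(t))>\eta$ and $\phi=\hu(t)$. Thus, as soon as $k\gamma_K(\eta)\geq1$,
\[
h(\hu)\leq h_k(\LL)\leq\sup\{h(v):d_T(v,\hu)\leq\eta\}.
\]
Since $h$ is continuous and $\eta$ is arbitrary,
\begin{equation}\label{eq:lim}
\lim_{k\to\infty}h_k(\LL)=h(\hu)\quad\text{on }\Omega_\epsilon .
\end{equation}
In particular $h(\hu)$ is measurable on $\Omega_\epsilon$. Set $\hu$ equal to a fixed element of $\D$ outside
$\bigcup_\epsilon\Omega_\epsilon$, that is, on a null set which does not depend on $h$. Then $h(\hu)$ is measurable for every
$h$. A non-empty closed set $F\subset\D$ is the zero set of $h=1\wedge d_T(\cdot,F)$, so $\hu$ is Borel.

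\smallskip\noindent\textbf{Step 2: the sequence.} Let $B_n$ be the set on which $\hu_n\notin K^T$ or $\LL_n$ is unbounded on
$K\times T$, so that $\limsup_nP^*(B_n)\leq\epsilon$. Outside $B_n$ we have $e(\LL_n,\hu_n)\leq\delta_n$. Taking $v=\hu_n$ in
the definition of $h_k$ therefore gives
\[
h(\hu_n)\leq h_k(\LL_n)+(1\wedge k\delta_n)+\one_{B_n}.
\]
Outer expectation is subadditive, so (i) and (v) yield, for each $k$,
\[
\limsup_nE^*h(\hu_n)\leq Eh_k(\LL)+\epsilon\leq E\bigl[h_k(\LL)\one_{\Omega_\epsilon}\bigr]+2\epsilon .
\]
Let $k\to\infty$, using \eqref{eq:lim} and bounded convergence, and then let $\epsilon\to0$. We get
$\limsup_nE^*h(\hu_n)\leq Eh(\hu)$. The same bound for $1-h$, together with $E^*h(\hu_n)\geq1-E^*[1-h(\hu_n)]$, shows that
$E^*h(\hu_n)\to Eh(\hu)$. An affine rescaling extends this to all bounded continuous $h$.
\end{proof}

\begin{remark}[Origin of the ingredients]
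The excess is a localized form of the contrast that \cite{GR} introduces for finite $T$. The function $h_k$ is modelled on the
classical Pasch--Hausdorff envelope \cite[Chapter~9]{RW}, with the excess in place of a distance. The stability of a
well-separated minimum, expressed by \eqref{eq:sep}, is the usual basis of consistency proofs; see
\cite[Proposition~1]{GR} and \cite[Lemma~4.4]{ABM} for versions uniform in $t$. Step~2 plays the role of the closed-set
comparison in \cite[Lemma~3.2.1]{VW}, which could also be carried out on $K^T$ with the excess. That route relies on the
portmanteau theorem and needs the Borel measurability of $\hu$ as a separate input. Here the single relation \eqref{eq:lim}
gives both measurability and convergence.
\end{remark}

The set $K^T$ is in general not compact, which is the reason given in \cite{GR} for turning to equicontinuity. This causes no
difficulty above, because a supremum of $2k$-Lipschitz functions is $2k$-Lipschitz over any index set. Tightness of the limit
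path is neither needed nor asserted in Theorem~\ref{th:main}, but it can be recovered afterwards.

\begin{prop}\label{pr:tight}
In Theorem~\ref{th:main}, if $\LL$ is tight in each $\ell^\infty(K\times T)$, then $\hu$ is tight in $\D$.
\end{prop}

\section{Penalized M-estimation}\label{sec:pen}

Take $\Phi=\R^p$ and a compact set $T\subset\R_+$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $Q$, let $Q_n$ be their empirical
measure, and put $\nu_n=\sqrt n(Q_n-Q)$. In \eqref{eq:pen}, let $J_n$ be deterministic and let $M_n(\phi)=Q_ng(\cdot,\phi)$,
where each $g(\cdot,\phi)$ is integrable and
\[
g(x,\beta+\phi)=g(x,\beta)+\phi^\top\Delta(x)+\|\phi\|\,r(x,\phi),\qquad r(x,0)=0 .
\]
The first three conditions below come from Pollard \cite{Pol}, and the last from \cite{GR}.

\begin{assumption}\label{as:pen}\leavevmode
\begin{enumerate}[(P1)]
\item $Qg(\cdot,\beta+\phi)-Qg(\cdot,\beta)=\phi^\top\Gamma\phi+o(\|\phi\|^2)$ as $\phi\to0$, with $\Gamma$ symmetric and
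positive-definite.
\item $Q\|\Delta\|^2<\infty$ and $Q\Delta=0$.
\item For all positive numbers $a_n\to0$,
$\sup_{\|\phi\|\leq a_n}|\nu_nr(\cdot,\phi)|/(1+\sqrt n\|\phi\|)=o_{P^*}(1)$.
\item For some constant $A$, $n|J_n(\beta+\phi)-J_n(\beta)|\leq A(1+\sqrt n\|\phi\|)$ whenever $\|\phi\|\leq1$. Moreover
$n\{J_n(\beta+n^{-1/2}\phi)-J_n(\beta)\}\to J_\infty(\phi)$ uniformly on compact sets.
\end{enumerate}
\end{assumption}

We call $\hb_n$ a \emph{near minimizer} if
\begin{equation}\label{eq:near}
\sup_{t\in T}\Bigl\{\Lambda_n(\hb_n(t),t)-\inf_{\phi\in\R^p}\Lambda_n(\phi,t)\Bigr\}=o_{P^*}(n^{-1}).
\end{equation}

\begin{theo}[{cf.\ \cite[Theorem~6]{GR}}]\label{th:pen}
Let Assumption~\ref{as:pen} hold, and let $\hb_n$ be a near minimizer with $\sup_t\|\hb_n(t)-\beta\|=o_{P^*}(1)$. Put
\[
\LL(\phi,t)=W^\top\phi+\phi^\top\Gamma\phi+tJ_\infty(\phi),\qquad W\sim\mathcal N\bigl(0,Q(\Delta\Delta^\top)\bigr).
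\]
If $\hu$ satisfies {\upshape(ii)} and {\upshape(iii)} of Theorem~\ref{th:main}, then $\sqrt n(\hb_n-\beta)\wc\hu$ in
$\ell^\infty(T,\R^p)$.
\end{theo}

\begin{remark}\label{rk:corr}
We have corrected two slips. In \cite[Theorem~6]{GR}, $\Gamma$ is the Hessian of the limit contrast at $\beta$; it should be
half the Hessian, as in (P1). In \cite[Theorems~6 and~7]{GR}, the value $\Lambda_n(\hb_n(t),t)$ is compared only with the value
at the true parameter. The choice $\hb_n=\beta$ passes that test and violates the conclusion whenever $\hu$ is non-zero, so we
assume \eqref{eq:near}. Neither point concerns Theorems~\ref{th:lasso} and~\ref{th:main}.
\end{remark}

\section{Pathwise M-estimation}\label{sec:path}

Theorem~\ref{th:pen} is a case of the next result. Here $T$ is any non-empty set, $\Lambda_n$ is any real-valued process on
$\R^p\times T$, and the target is a map $\beta:T\to\R^p$.

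\begin{theo}[{cf.\ \cite[Theorem~7]{GR}}]\label{th:path}
Let $\hb_n$ satisfy \eqref{eq:near} and $\sup_t\|\hb_n(t)-\beta(t)\|=o_{P^*}(1)$. Suppose that, for $t\in T$ and
$\|\phi\|\leq1$,
\begin{equation}\label{eq:dec}
\Lambda_n(\beta(t)+\phi,t)-\Lambda_n(\beta(t),t)=G_n(\phi,t)+H(\phi,t)+\|\phi\|R_n(\phi,t),
\end{equation}
where:
\begin{enumerate}[\upshape(a)]
\item $\sup_{t,\,\|\phi\|\leq1}n|G_n(\phi,t)|/(1+\sqrt n\|\phi\|)=O_{P^*}(1)$, and the processes $nG_n(n^{-1/2}\phi,t)$ converge
weakly to a process $G$ in $\ell^\infty(K\times T)$ for every compact $K$;
\item $H$ is deterministic and $\sup_t|H(\phi,t)-\phi^\top\Gamma(t)\phi|=o(\|\phi\|^2)$ as $\phi\to0$, for symmetric matrices
$\Gamma(t)$ whose eigenvalues lie in a fixed interval $[c,c']\subset(0,\infty)$;
\item $\sup_{t,\,\|\phi\|\leq r_n}|R_n(\phi,t)|=o_{P^*}(r_n+n^{-1/2})$ for all random, possibly non-measurable, $r_n\in(0,1]$
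with $r_n=o_{P^*}(1)$.
\end{enumerate}
Put $\LL(\phi,t)=G(\phi,t)+\phi^\top\Gamma(t)\phi$. If $\hu$ satisfies {\upshape(ii)} and {\upshape(iii)} of
Theorem~\ref{th:main}, then $\sqrt n(\hb_n-\beta)\wc\hu$ in $\ell^\infty(T,\R^p)$.
\end{theo}

The deductions of Theorems~\ref{th:pen} and~\ref{th:path} from Theorem~\ref{th:main} follow \cite{GR} and \cite{Pol}. They are
included for completeness.

\section{Examples}\label{sec:ex}

\subsection{Convex limit penalties}
Suppose that $J_\infty$ is convex in Theorem~\ref{th:pen}, and let $c$ be the smallest eigenvalue of $\Gamma$. By strong
convexity, $\LL(\cdot,t)$ has a unique minimizer $\hu(t)$, and $\gamma_K(\eta)\geq c\eta^2$. If $s$ is a subgradient of
$J_\infty$ at $0$, then $\LL(\hu(t),t)\leq\LL(0,t)=0$ gives $c\|\hu(t)\|\leq\|W\|+\|s\|\max T$. Conditions (ii) and (iii) thus
hold automatically. This is the situation for the $\ell^1$ and squared $\ell^2$ penalties, which \cite{GR} applies to generalized
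linear models and least absolute deviation regression.

\subsection{A discontinuous contrast}
The argument of \cite{GR} starts from a semi-metric $\rho$ for which $\LL_n$ is asymptotically uniformly equicontinuous on each
$K\times T$, and sets
\[
\tilde\rho(t,t')=\sup_\phi\rho((\phi,t),(\phi,t')).
\]
The tightness criterion invoked there, \cite[Theorem~1.5.7]{VW}, requires $(T,\tilde\rho)$ to be totally bounded. This can
fail. Take $\Phi=\R$, $T=[1,2]$ and
\[
\LL_n(\phi,t)=\LL(\phi,t)=\phi^2+\one_{\{\phi=t\}},\qquad\hu_n=\hu=0 .
\]
Conditions (i)--(v) hold, and $\LL$ is tight because it is deterministic. Equicontinuity provides $\delta>0$ such that $\LL$
varies by at most $1/2$ between points of $[1,2]\times T$ at $\rho$-distance less than $\delta$. But $\LL(t,t)-\LL(t,t')=1$ for
$t\neq t'$, so all distinct points of $T$ satisfy $\tilde\rho(t,t')\geq\delta$. That route therefore needs a further argument
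to reach the stated generality. The proof in Section~\ref{sec:argmin} puts no structure on $T$ and is not affected.

\section{Conclusion}\label{sec:concl}

The pathwise argmin theorem follows from the definition of weak convergence, applied to one sequence of Lipschitz functions of
the contrast. The same functions show that the limit path is measurable. Finite and infinite index sets are treated together,
and neither a Euclidean parameter space nor a tight limit contrast is required.

\section*{Appendix: remaining proofs}

The applications use Slutsky's lemma \cite[Lemma~1.10.2]{VW}: if $X_n\wc X$ in a metric space and the distance from $X_n$ to
$Y_n$ is $o_{P^*}(1)$, then $Y_n\wc X$.

\begin{proof}[Proof of Proposition~\ref{pr:tight}]
Keep $K$ and $\Omega_\epsilon$ from the proof of Theorem~\ref{th:main}. After removing a null set, we may assume that
$\LL(\Omega_\epsilon)$ is a separable subset of $\ell^\infty(K\times T)$. Suppose that $\omega_j,\omega\in\Omega_\epsilon$ and
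$\LL(\omega_j)\to\LL(\omega)$. The equality in \eqref{eq:sep}, at $\omega_j$, gives
\[
e(\LL(\omega),\hu(\omega_j))\leq2\|\LL(\omega_j)-\LL(\omega)\|_\infty\to0 .
\]
The inequality in \eqref{eq:sep}, at $\omega$, then gives $\hu(\omega_j)\to\hu(\omega)$. Hence $\hu(\Omega_\epsilon)$ is
separable. Its closure in the complete space $K^T$ is Polish and has mass at least $1-\epsilon$ under the law of $\hu$. A finite
Borel measure on a Polish space is tight, so some compact set has mass at least $1-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
We apply Theorem~\ref{th:main} to $\hu_n=\sqrt n(\hb_n-\beta)$ and
\[
\LL_n(\phi,t)=n\{\Lambda_n(\beta(t)+n^{-1/2}\phi,t)-\Lambda_n(\beta(t),t)\}.
\]
Conditions (ii) and (iii) are assumed, and (v) is \eqref{eq:near}. For $a>0$, use \eqref{eq:dec}, (b), and (c) with
$r_n=1\wedge an^{-1/2}$ to get
\[
\sup_{t,\,\|\phi\|\leq a}\bigl|\LL_n(\phi,t)-nG_n(n^{-1/2}\phi,t)-\phi^\top\Gamma(t)\phi\bigr|=o_{P^*}(1).
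\]
With (a) and Slutsky's lemma, this proves (i).

For (iv), put $N_n=\sup_t\|\hu_n(t)\|$, which is $o_{P^*}(\sqrt n)$ by hypothesis. By (b), with inner probability tending to
one, $N_n\leq\sqrt n$ and $nH(n^{-1/2}\hu_n(t),t)\geq\frac c2\|\hu_n(t)\|^2$ for all $t$. Also
$\LL_n(\hu_n(t),t)\leq\delta_n$, because $\LL_n(0,t)=0$. Insert these bounds in \eqref{eq:dec}, use (a), and use (c) with
$r_n=1\wedge n^{-1/2}(1+N_n)$. Taking the supremum over $t$ gives
\[
\tfrac c2N_n^2\leq\delta_n+O_{P^*}(1)\,(1+N_n)+o_{P^*}(1)\,(1+N_n)^2 .
\]
The term $o_{P^*}(1)N_n^2$ can be absorbed on the left, and so $N_n=O_{P^*}(1)$. This is (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pen}]
Since $Q\Delta=0$, the decomposition \eqref{eq:dec} holds with $\beta(t)=\beta$ and
\begin{gather*}
G_n(\phi,t)=n^{-1/2}\phi^\top\nu_n\Delta+t\{J_n(\beta+\phi)-J_n(\beta)\},\\
H(\phi,t)=Qg(\cdot,\beta+\phi)-Qg(\cdot,\beta),\qquad R_n(\phi,t)=n^{-1/2}\nu_nr(\cdot,\phi).
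\end{gather*}
By (P2), $\nu_n\Delta\wc W$. By (P4), $|J_\infty(\phi)|\leq A(1+\|\phi\|)$, so the map sending $w$ to
$w^\top\phi+tJ_\infty(\phi)$ is continuous from $\R^p$ to $\ell^\infty(K\times T)$. These facts and (P4) give (a), with
$G(\phi,t)=W^\top\phi+tJ_\infty(\phi)$. Condition (b) is (P1). Given $r_n=o_{P^*}(1)$, choose numbers $a_n\to0$ with
$P^*(r_n>a_n)\to0$. When $r_n\leq a_n$, the supremum in (c) is at most $n^{-1/2}+r_n$ times the supremum in (P3). Thus (c)
holds, and Theorem~\ref{th:path} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lasso}]
This case needs no argmin theorem. We compare the estimator with the limit minimizer evaluated at the empirical score, in the
manner of \cite{HP}, using the contraction property of proximal maps \cite{Mor}.

Let $c$ be the smallest eigenvalue of $C$, and let $\partial$ denote the subdifferential. By \eqref{eq:S},
\begin{equation}\label{eq:kkt}
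\phi=S_t(z)\iff2(z-C\phi)\in t\,\partial J(\phi).
\end{equation}
Subgradients of $J$ and of $\|\cdot\|_1$ have norm at most $\sqrt p$. Hence $c\|S_t(z)\|\leq\|z\|+t\sqrt p/2$, and
$S(z)\in\ell^\infty_o$. Put $w=S_t(z)-S_t(z')$. Monotonicity of $\partial J$ gives $(z-z'-Cw)^\top w\geq0$, whence
\begin{equation}\label{eq:lip}
\sup_{t\geq0}\|S_t(z)-S_t(z')\|\leq c^{-1}\|z-z'\| .
\end{equation}
By Assumption~\ref{as:lasso} and the Lindeberg--Feller theorem, $U_n=n^{-1/2}\sum_{k\leq n}\varepsilon_kx_k\wc U$. Since $S$ is
continuous, $S(U_n)\wc S(U)$ in $\ell^\infty_o$.

Let $\hu_n=\sqrt n(\hb_n-\beta)$, with $n$ large enough for $C_n$ to be invertible. The optimality condition for the lasso reads
\begin{equation}\label{eq:kktn}
2(U_n-C_n\hu_n(t))\in t\,\partial\|\cdot\|_1(\hb_n(t)).
\end{equation}
For each $\tau>0$ it implies
\[
\sup_{t\leq\tau}\|\hu_n(t)\|\leq Z_n:=\|C_n^{-1}\|\,(\|U_n\|+\tau\sqrt p/2)=O_P(1).
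\]
With probability tending to one, $Z_n<\sqrt n|\beta_j|$ for every $j$ such that $\beta_j\neq0$. On that event, for
$t\leq\tau$, the $j$th coordinate of $\hb_n(t)$ has the sign of $\beta_j$ if $\beta_j\neq0$, and the sign of the $j$th
coordinate of $\hu_n(t)$ otherwise. Therefore $\partial\|\cdot\|_1(\hb_n(t))=\partial J(\hu_n(t))$, and \eqref{eq:kkt} and
\eqref{eq:kktn} give
\[
\hu_n(t)=S_t\bigl(U_n+(C-C_n)\hu_n(t)\bigr),\qquad t\leq\tau .
\]
By \eqref{eq:lip}, on the same event, $\sup_{t\leq\tau}\|\hu_n(t)-S_t(U_n)\|\leq c^{-1}\|C-C_n\|Z_n=o_P(1)$. As $\tau$ is
arbitrary, the distance from $\hu_n$ to $S(U_n)$ is $o_{P^*}(1)$ for the metric
$\sum_{m\geq1}2^{-m}(1\wedge\sup_{t\leq m}\|u(t)-v(t)\|)$ of $\ell^\infty_o$. Slutsky's lemma completes the proof.
\end{proof}

\end{document}
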